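\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\e}{\epsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\BSC}{\mathrm{BSC}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}

\title{On bit errors and block errors of doubly transitive codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C$ be a doubly transitive binary linear code of length $n$, with rate bounded away from $0$ and $1$, and fix $p<p'<\frac12$. We show that if the bit error probability of $C$ on $\BSC(p')$ is below a constant independent of $n$, then its block error probability on $\BSC(p)$ is at most $n\exp(-e^{(\ln n)^c})$, for a constant $c>0$. Thus the bit-MAP and block-MAP thresholds of such codes on the BSC coincide. An analogous implication holds for every binary memoryless symmetric channel.

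Combined with a recent bit error bound of Hassani, Kudekar, Mondelli and Urbanke, this shows that every family of doubly transitive binary linear codes of limiting rate $0<R<1$ has vanishing block error on $\BSC(p)$ whenever
\[
R<1-2\sqrt{p(1-p)},
\]
and has weight distribution $a_i\le(2^{1-R}-1-o(1))^{-i}$. No assumption on the minimum distance is needed. The proof uses the classification of doubly transitive groups.
\end{abstract}

\section{Introduction}

Samorodnitsky and Sberlo \cite{SS} proved that doubly transitive binary linear codes of rate $0<R<1$ and minimum distance $\Omega(n^c)$ have vanishing block error on $\BSC(p)$ for $p$ below some constant $p(R,c)$. For Reed--Muller codes they obtained the explicit range
\[
R<1-\big(4p(1-p)\big)^{\frac1{4\ln2}}.
\]
Their method goes through bounds on the weight distribution, and it was sharpened in \cite{HSS}.

Reed--Muller codes are now known to achieve capacity on all binary memoryless symmetric (BMS) channels \cite{RP,AS,Pf}. For general doubly transitive codes, the best result we know of is due to Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU}. Building on \cite{KKMPSU}, they show that the \emph{bit} error vanishes on every BMS channel $W$ with Bhattacharyya parameter $Z(W)<1-R$. They get vanishing \emph{block} error in this range for families already known to achieve capacity on the BEC under block decoding. Earlier ways of passing from bit to block error need further properties of the code: nearly linear distance or a larger symmetry group \cite{KKMPSU}, large generalized Hamming weights \cite{PSZ}, or many projections of nearly the same rate \cite{AS,Pf}.

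Here we show that, at rates bounded away from $0$ and $1$, double transitivity is enough. There are two steps.

The first step is algebraic. For a code $C$, a set of coordinates $F$ and a number $b$, put
\[
\cl_b(F)=\{j:\ \text{there is $c\in C$ with $c_j=1$ and $|\supp(c)\setminus F|\le b$}\}.
\]
We show that the codewords which are almost contained in a small set cover only a small set.

\begin{proposition}\label{pro:closure}
For every $0<R_0<\frac12$ there is $A\ge1$ such that every doubly transitive binary linear code of length $n$ and rate in $[R_0,1-R_0]$ satisfies
\begin{equation}\label{eq:closure}
|\cl_b(F)|\le e^{(\ln b)^A}\,|F|\qquad\text{for all $F$ and all $b\ge16$ with $(\ln b)^A\le\ln n$.}
\end{equation}
\end{proposition}

\begin{remark}
The case $F=\emptyset$ says that, for large $n$, the minimum distance exceeds $\exp((\ln n)^{1/A})$. We will need \eqref{eq:closure} for sets of all sizes, up to a small constant times $n$.
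\end{remark}

The second step is analytic, and needs only transitivity. It shows that, under \eqref{eq:closure}, a very slight improvement of the channel squares a bound on the bit error. Throughout, errors refer to MAP decoding of a uniform codeword, and $W_\tau$ is the channel which flips its input with probability $\tau$ and then applies $W$.

\begin{proposition}\label{pro:square}
Let $A\ge1$, and let $U$ be a BMS channel with positive capacity and bounded log-likelihood ratios. There is $\rho_0=\rho_0(U,A)$ with the following property. Let $C\neq0$ be a transitive binary linear code satisfying \eqref{eq:closure}, and let $\e(v)$ be its bit error probability when each output of $U$ is erased with probability $v$. Let $\rho\ge\rho_0$ satisfy $(\ln\rho)^{4A}\le\ln n$, put $\delta=(\ln\rho)^{-2}$, and let $\delta\le v^*\le\frac12$. Then
\[
\e(v^*)\le e^{-\rho}\quad\Longrightarrow\quad \e(v^*-\delta)\le e^{-2\rho}.
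\]
\end{proposition}

Iterating this gives our main result.

\begin{theorem}\label{thm:main}
Let $0<R_0<\frac12$, let $W$ be a BMS channel, and let $0<\tau<\frac12$. There are positive constants $c=c(R_0)$ and $\e_0=\e_0(R_0,W,\tau)$ such that the following holds for every doubly transitive binary linear code of length $n$ and rate in $[R_0,1-R_0]$. If its bit error probability on $W_\tau$ is at most $\e_0$, then its block error probability on $W$ is at most
\begin{equation}\label{eq:main}
n\exp\big(-e^{(\ln n)^c}\big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
Consider any family of doubly transitive binary linear codes with lengths $n\to\infty$ and rates tending to $R\in(0,1)$.
\begin{itemize}
\item The supremum of the $p\le\frac12$ for which the bit error on $\BSC(p)$ vanishes equals the corresponding supremum for the block error.
\item On every BMS channel with $Z(W)<1-R$, the block error is eventually bounded by \eqref{eq:main}, with $c=c(R)>0$. This includes every BEC of capacity greater than $R$, and $\BSC(p)$ whenever
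\[
R<1-2\sqrt{p(1-p)}.
\]
\item For each fixed $0<v<1-R$ and all large $n$, the weight distribution satisfies $a_i\le(2^v-1)^{-i}$ for all $0\le i\le n$.
\end{itemize}
\end{corollary}

The second claim removes the distance hypothesis of \cite{SS}, and gives all these codes a larger range than \cite{SS} gave for Reed--Muller codes. The third claim removes a factor $2^{o(n)}$ from the bound of \cite{HSS} for doubly transitive codes.

We do not prove that all doubly transitive codes achieve capacity on the BSC. By the first claim, however, this question has the same answer for block error as for bit error, and any improved bit threshold is also a block threshold.

\section{Proofs}

\subsection{Proof of Proposition \ref{pro:closure}}

We begin with two lemmas. Say that $j$ is \emph{determined by $F$} in a linear code $D$ if every word of $D$ vanishing on $F$ vanishes at $j$.

\begin{lemma}\label{lem:trans}
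Let $D\ne0$ be a transitive linear code on a set $\Omega$, over any field. Then $\dim D|_P\ge|P|\dim D/|\Omega|$ for all $P\subseteq\Omega$. In particular, $F$ determines at most $|F||\Omega|/\dim D$ coordinates.
\end{lemma}

\begin{proof}
The image of an information set under a random automorphism meets $P$ in $|P|\dim D/|\Omega|$ points on average. If $F$ determines all of $P$, then $\dim D|_P\le|F|$.
\end{proof}

We identify a nonnegative integer with the set of positions of the ones in its binary expansion. For a set $I$ of positions, let $V_I$ be the span of the monomials $y^u$ with $u\subseteq I$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:interp}
For all $N\ge1$ and $\eta>0$ there is $A_0$ with the following property. Let $b\ge16$, let $Y$ be a set of at most $b$ elements of a field of characteristic $2$, and let $y_0\in Y$. Take at least $(\ln b)^{A_0}$ disjoint intervals (``windows'') of $\lceil\log_2b\rceil$ positions, each covered by a list of $N$ subsets. Choose one subset from each list, uniformly and independently, and let $I$ be their union. Then, with probability at least $1-\eta$, some polynomial in $V_I$ equals $1$ at $y_0$ and vanishes on $Y\setminus\{y_0\}$.
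\end{lemma}

By enlarging $A$ we may assume that $n$ is large, and that any fixed power of $\ln b$ is much smaller than $\ln n$. We may also assume $|F|\le n/4$. Put $P=\cl_b(F)\setminus F$. For $j\in P$ fix a codeword $c^j$ such that $T_j=\supp(c^j)\setminus F$ contains $j$ and has at most $b$ points.

Let $G$ be the automorphism group of $C$. We use the classification of doubly transitive groups (\cite{Cam} and \cite[Appendix 1]{Lie}; see \cite{IU} for a survey of the associated codes). For large $n$, either $G$ is affine, or it contains, in a standard doubly transitive action, one of
\[
A_n,\quad PSL_d(q),\quad Sp_{2d}(2),\quad PSU_3(q),\quad Sz(q),\quad {}^2G_2(q).
\]
In the following cases the permutation module in characteristic $2$ has a composition factor of dimension $n-o(n)$, so that no invariant code has rate in $[R_0,1-R_0]$.
\begin{itemize}
\item Affine groups of odd degree. Here $G$ permutes the nontrivial characters of the translation group transitively.
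\item $A_n$; $PSL_d(q)$ with $d\ge3$ and $q$ odd; $PSL_2(q)$, $PSU_3(q)$ and $Sz(q)$ with $q$ even. The factor has dimension at least $n-2$ \cite{Mor}.
\item $PSU_3(q)$ with $q$ odd, and ${}^2G_2(q)$. Here $n=q^3+1$, and the factor has dimension $q^3-O(q^2)$ \cite{Hiss} and $q^3-O(q^{5/2})$ \cite{LM}, respectively.
\end{itemize}
Four cases remain.

\paragraph{Case 1: affine groups of degree $n=2^m$.}
In this case we use only the upper bound on the rate. By Hering's theorem \cite[Appendix 1]{Lie}, the stabilizer $G_0$ of the origin either lies in $\Gamma L_1(2^m)$, or contains $SL_a(q)$ with $a\ge2$, $Sp_{2a}(q)$ or $G_2(q)$, acting on $\F_q^a$, $\F_q^{2a}$ or $\F_q^6$ respectively. Accordingly we have one of two situations, with $Q\ge n^{1/6}$.
\begin{itemize}
\item[(i)] The coordinates are the elements $x\in\F_Q$, with $Q=n$, and $G_0$ contains a subgroup of $\F_Q^*$ of index $t\le m$. We then put $k=1$ and $y_1=x$.
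\item[(ii)] The coordinates are the triples $(x,y,z)\in\F_Q^k\times\F_Q^k\times Z$, with $k\in\{1,2\}$, and $G_0$ contains all the shears $(x,y,z)\mapsto(x+\mu y,y,z)$, $\mu\in\F_Q$.
\end{itemize}
Indeed, for $SL_a(q)$ take $k=1$ and $Q=q^{\lfloor a/2\rfloor}$. For $Sp_{2a}(q)\supseteq SL_2(q^a)$ take $k=1$ and $Q=q^a$. For $G_2(q)$ take $k=2$ and $Q=q$, and use a root subgroup of $SL_3(q)\subset G_2(q)$, which acts on the sum of its natural module and the dual module.

Let $D=C^\perp\otimes\F_Q$. We write functions as polynomials in $x$ with exponents $e\in\{0,\dots,Q-1\}^k$. By Lucas' theorem, the Hasse derivative $\partial^u$ sends $x^e$ to $x^{e-u}$ if $u\subseteq e$, and to $0$ otherwise. We have $f(x+a)=\sum_ua^u\partial^uf(x)$, and the functions $a^u$ are linearly independent. Hence $\partial^uD\subseteq D$, as in \cite{KLP}.

Let $I\subseteq\{1,\dots,\log_2Q-1\}$ have no two adjacent elements, and let $\hat I$ be the exponent all of whose $k$ entries equal $I\cup(I-1)$. We claim that there is a set $\cB$ of at least $R_0n/2$ ``terms'' (exponents $e$ in (i), triples $(e,y,z)$ in (ii)), independent of $I$, and a translation-invariant code $D_I$, such that
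\begin{equation}\label{eq:DI}
y_1^{\,s}D_I\subseteq D\ \text{ for all }s\subseteq I,\qquad \dim D_I\ge\#\{\text{terms in $\cB$ with }e\supseteq\hat I\}.
\end{equation}

In situation (i), let $\cB=\{e:x^e\in D\}$, which is closed under taking subsets. The span $D_I$ of the monomials $x^{e-\hat I}$ with $\hat I\subseteq e\in\cB$ satisfies \eqref{eq:DI}, so we only need to bound $|\cB|$. At least $R_0n$ exponents occur in words of $D$. Let $e\ne0,n-1$ be one of them. Projecting to an eigenspace of the multiplicative subgroup, we find $f\in D$ in which $x^e$ occurs, and all of whose other exponents have the form
\[
e'\equiv e+a \pmod{n-1},\qquad a=l(n-1)/t,\quad 0<l<t.
\]
If $u\subseteq e$ is contained in no such $e'$, then applying $\partial^u$ shows that $e-u\in\cB$.

The set of these $a$ is closed under cyclic shifts and under complementation of the digits, and each is at least $(n-1)/m$. So $a$ has no run of equal digits longer than $\log_2m+1$, and there are $\Omega(m/\log m)$ positions $i$ with $a_i=1$ and $a_{i+1}=0$. If $e_i=e_{i+1}=1$ at such a position, then $e'_{i+1}=0$, whatever the incoming carry. Now choose $e$ uniformly, and put each of its ones into $u$ with probability $m^{-2/3}$. With probability $1-m\exp(-\Omega(m^{1/3}/\log m))$, no $e'$ contains $u$. The law of $e-u$ is within $O(m^{-1/6})$ of uniform in total variation. Hence $|\cB|\ge(R_0-o(1))n$.

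In situation (ii), order the basis functions $x^e1_{(y,z)}$ lexicographically, first by $e$, and let $\cB$ be the set of leading terms of $D$. Put $D_I=\partial^{\hat I}D$. Comparing leading terms gives the dimension bound. For $\emptyset\ne s\subseteq I$, extracting the coefficient of $\mu^s$ from the shears shows that
\[
E_s=\sum_{u:\ u_1+\dots+u_k\equiv s\ (\mathrm{mod}\ Q-1)}y^u\partial^u
\]
preserves $D$. It suffices to check that $E_s\partial^{\hat I-(s,0)}=y_1^s\partial^{\hat I}$. For $k=1$ this is immediate. For $k=2$, a term $u$ survives only if $u_1,u_2$ both vanish on $I-1$ and $u_2$ vanishes on $I$. Add $u_1$ and $u_2$ in binary, with cyclic carry, to get $s$. No carry can enter a position of $I\cup(I-1)$. A carry entering any other position must move on, since $s$ has digit $0$ there. So there are no carries, and $u=(s,0)$. This proves \eqref{eq:DI}.

We now choose $I$. Take windows as in Lemma \ref{lem:interp}, with $N=8^k$ and $\eta=R_0/16$. Pad each by one position on either side, and place the padded windows disjointly in the lowest $L=(\ln b)^{O(1)}$ positions. Choose $e$ uniformly. Let $I$ consist of the positions $i$ in the windows such that every entry of $e$ has the digits $1,1,0$ at $i-1,i,i+1$. Then $I$ has no adjacent elements, and $\hat I\subseteq e$. With probability at least $R_0/4$, the lowest $L$ digits of the entries of $e$ are shared by at least $R_04^{-L-1}n$ terms of $\cB$, and then
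\begin{equation}\label{eq:large}
\dim D_I\ge R_04^{-L-1}n.
\end{equation}
The law of $e$ is unchanged if, in each padded window, we add digitwise modulo $2$ a random one of the $8^k$ patterns of period $3$. The $8^k$ resulting choices of $I$ cover the window. So Lemma \ref{lem:interp} applies to $I$.

Finally, compose $y_1$ and $D_I$ with an independent uniform element of $G$. Fix $j\in P$. By double transitivity, $y_1$ separates $j$ from the rest of $T_j$ except with probability $b/Q\le R_0/16$. So, with probability at least $R_0/8$, \eqref{eq:large} holds and there is $g\in V_I$ such that $g(y_1)$ restricts on $T_j$ to the indicator of $j$. In this event every $f\in D_I$ vanishing on $F$ satisfies $0=\langle c^j,g(y_1)f\rangle=f(j)$, so $F$ determines $j$ in $D_I$. Taking expectations and using Lemma \ref{lem:trans}, we get
\[
\frac{R_0}8|P|\le\frac{4^{L+1}}{R_0}|F|,
\]
which gives \eqref{eq:closure}.

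\paragraph{Case 2: $PSL_d(q)$ with $q$ even and $d\ge3$.}
The complement of a hyperplane is an affine space with at least $n/2$ points. The subcode of $C$ supported on it is invariant under $ASL_{d-1}(q)$, and has rate at most $1-R_0$ by Lemma \ref{lem:trans} applied to $C^\perp$. So Case 1 applies to this subcode.

Let $\sigma$ be a uniformly random transvection. The word $c^j+\sigma c^j$ vanishes on the hyperplane fixed by $\sigma$, and has at most $2b$ ones outside $F\cup\sigma F$. With probability at least $\frac12$ the point $j$ is moved, and then $\sigma j$ is uniform among the other points. So this word has a one at $j$ with probability at least $\frac14$. If $A'$ is the constant from Case 1, we get $|P|/4\le 2e^{(\ln2b)^{A'}}|F|$.

\paragraph{Case 3: $Sp_{2d}(2)$.}
The coordinates are the quadratic forms $q$ of one type which polarize to the symplectic form, and $n\ge4^{d-1}$. Let $v_1,\dots,v_d$ be a basis of a maximal isotropic subspace. The transvection $\sigma_i$ along $v_i$ fixes $q$ if $q(v_i)=1$, and adds $\langle\cdot,v_i\rangle$ to $q$ otherwise. For $S\subseteq\{1,\dots,d\}$ let $\partial^S=\prod_{i\in S}(1+\sigma_i)$. The code $D_S=\partial^SC^\perp\subseteq C^\perp$ is supported on
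\[
\Omega_S=\{q:\ q(v_i)=0\text{ for all }i\in S\}.
\]
It is invariant under the stabilizer of the vectors $v_i$, $i\in S$, which is transitive on $\Omega_S$ by Witt's theorem.

Each orbit of $\langle\sigma_1,\dots,\sigma_d\rangle$ is a cube with directions $\{i:q(v_i)=0\}$. Take the multilinear monomials $x^e$ on these cubes as a basis. Then $\partial^S$ sends $x^e$ to $x^{e\setminus S}$ if $S\subseteq e$, and to $0$ otherwise. If we include the forms of both types, a uniformly random basis monomial contains each $i$ independently with probability $\frac14$. So at least $R_0n/2$ leading monomials of $C^\perp$ have degree at least $d/10$. Averaging over the sets of size $s=\lceil\log_2b\rceil+3\le d/20$, we find $S$ with $\dim D_S\ge20^{-s}R_0n/2$.

Put $\omega=|\Omega_S|/n\le1/(2b)$, and move $D_S$ and $\Omega_S$ by a uniform element of $G$. With probability at least $\omega/2$ we have $T_j\cap\Omega_S=\{j\}$, and then $F\cap\Omega_S$ determines $j$ in $D_S$. Since $\E|F\cap\Omega_S|=\omega|F|$, Lemma \ref{lem:trans} gives $|P|\le2|F|n/\dim D_S\le b^{O(1)}|F|$.

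\paragraph{Case 4: $PSL_2(q)$ with $q$ odd.}
The only possible invariant codes of dimension between $2$ and $n-2$ are the two extended generalized quadratic residue codes, which $PGL_2(q)$ interchanges (see \cite{Mor}). Hence some permutation maps $C$ onto $C^\perp$. Composing it with a uniform element of $G$, we get such a permutation $\pi$ which sends every pair of distinct points to a uniform pair. We adapt the classical proof of the square root bound.

We may assume $4b^2(3|F|+1)\le n-1$, since otherwise $n=O(b^2|F|)$. Suppose that $P$ has a subset $P'$ of size $2|F|+1$, and let $F^+=F\cup\bigcup_{j\in P'}T_j$. Call a pair $(j,l)\in P'\times P'$ good if
\[
\pi l=j,\qquad T_j\cap\pi F^+=\{j\},\qquad \pi T_l\cap F^+=\{j\}.
\]
Each pair is good with probability at least $\frac1n\big(1-\frac{2b|F^+|}{n-1}\big)\ge\frac1{2n}$. Let $(j,l)$ and $(j',l')$ be good. Outside $F\cap\pi F$, the words $c^j$ and $\pi c^{l'}$ share exactly one point if $j=j'$, and none otherwise. These words are orthogonal, so their inner products over $F\cap\pi F$ form an identity matrix. Thus there are at most $|F\cap\pi F|$ good pairs. Taking expectations gives $(2|F|+1)^2\le2|F|^2$, which is false. So $|P|\le2|F|$. \qed

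\subsection{Proof of Proposition \ref{pro:square}}

Suppose, to the contrary, that $e^{-2\rho}<\e(v)\le e^{-\rho}$ on the interval $[v^*-\delta,v^*]$. We will find an erasure probability at which most of the conditional entropy is carried by codewords lying in a sparse set that depends on the noise. We will then enlarge this set, using \eqref{eq:closure}, so that it can be decoupled from the noise. This is impossible, since a sparse set independent of the noise carries almost no entropy.

Implicit constants depend only on $U$, and $\rho$ is large in terms of $U$ and $A$. Entropies, including the binary entropy $h$, are in nats. Let $X$ be the transmitted word and $Y$ the output. Let $\ell_k$ be the log-likelihood ratio of $Y_k$ in favor of the transmitted bit, so that $\ell_k=0$ for an erasure. The $\ell_k$ are i.i.d., bounded, and independent of $X$. The posterior odds against the transmitted value of bit $j$ are
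\[
r_j=\sum_{c\in C:\,c_j=1}e^{-\langle c,\ell\rangle}\Big/\sum_{c\in C:\,c_j=0}e^{-\langle c,\ell\rangle}.
\]
Given $X_j=0$, this is the likelihood ratio of $Y$ for $X_j=1$ against $X_j=0$. In particular, $\E r_j=1$ and $\E\min(1,r_j)=2\e$.

\paragraph{Step 1: a risk function.}
Let $\lambda=c_1\delta$, for a small constant $c_1$ fixed below, and put
\[
\psi(r)=(1+r)^\lambda-1,\qquad \cR(v)=\E\psi(r_j).
\]
By transitivity this does not depend on $j$. We have $\frac\lambda2\min(1,r)\le\psi(r)\le\sqrt r$, and $\E\sqrt{r_j}\le2\sqrt\e$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:range}
\lambda e^{-2\rho}\le\lambda\e\le\cR\le2e^{-\rho/2}.
\end{equation}

As a function of $e^{-\ell_k}$, $r_j$ is a ratio of affine functions with nonnegative coefficients. So, as $\ell_k$ runs over its range, $r_j$ and $\partial r_j/\partial\ell_k$ change only by bounded positive factors. Let $\omega_{jk}$ be the value of $(1+r_j)^{\lambda/2-1}|\partial r_j/\partial\ell_k|$ at $\ell_k=0$. It is independent of $\ell_k$.

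Write $r^0$ and $r^1$ for $r_j$ with coordinate $k$ erased and not erased. Then $\cR'=\sum_k\E[\psi(r^0)-\psi(r^1)]$. Likelihood ratios form a martingale, so $\E[\psi'(r^0)(r^1-r^0)]=0$. Expanding $\psi$ to second order, we get
\begin{equation}\label{eq:der}
\cR'(v)\ge\Omega(\lambda)\sum_k\E\omega_{jk}^2.
\end{equation}

\paragraph{Step 2: choosing the erasure probability.}
By \eqref{eq:range}, $\ln\cR$ increases by at most $2\rho$ on our interval. So it increases by at most $1$ on some subinterval of length $3u$, where $u\ge\delta/(7\rho)$. Choose $v'$ in its first third and $v$ in its last third, with $\cR'\le\cR/u$ at both points.

At $v'$, consider $f=\big((1+r_j)^{\lambda/2}-2\big)_+$. Its oscillation in $\ell_k$ is $O(\lambda\omega_{jk})$. A nonnegative function of one random variable satisfies $\Ent(f^2)\le\mathrm{Var}(f^2)/\E f^2\le2(\mathrm{osc}f)^2$. Also $\Pr(f>0)\le\cR/3\le e^{-\rho/2}$. Jensen's inequality, tensorization of entropy and \eqref{eq:der} now give
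\[
\frac\rho2\,\E f^2\le\Ent(f^2)\le O(\lambda^2)\sum_k\E\omega_{jk}^2\le O(\lambda/u)\,\cR\le O(c_1\rho)\,\cR.
\]
Fix $c_1$ so that this yields $\E f^2\le\cR/8$. Since $\psi(r_j)\le4f^2+15\min(1,r_j)$, we conclude that $\cR(v')\le60\,\e(v')$.

The derivative of $H(X|Y)$ in the erasure probability is the sum over $k$ of the information that one use of $U$ gives about $X_k$, given the other outputs. Mutual information is concave in the input law, so each term is at least $2\,\mathrm{cap}(U)\,\e$ (compare the proof of Corollary 1 in \cite{HKMU}). Integrating from $v'$ to $v$ shows that $H(X|Y)\ge\Omega(un\,\e(v'))$ at $v$.

From now on the erasure probability is $v$, and we put $w=n\cR(v)\le 60e\,n\,\e(v')$. The last bound, together with $H(X|Y)\le nh(\e)$ and \eqref{eq:range}, gives
\begin{equation}\label{eq:H}
w/\rho^2\le H(X|Y)\le\rho^2w.
\end{equation}

\paragraph{Step 3: a sparse set carrying the entropy.}
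Set
\[
T=\rho^{5/\lambda},\qquad\gamma=T^{-4},\qquad\beta=T^{-3},\qquad\Lambda=T^{16},\qquad M=3\rho.
\]
Note that $T\ge\rho^{10}$ and $\ln T=O(\ln^3\rho)$. Let $\theta_j=\min(1,Tr_j)$. This function is $O(T\omega_{jk})$-Lipschitz in $\ell_k$. By \eqref{eq:range}, \eqref{eq:der} and Markov's inequality,
\begin{equation}\label{eq:theta}
\sum_j\E\theta_j\le T^2w,\qquad T^2\sum_{j,k}\E\omega_{jk}^2\le T^3w,\qquad\sum_j\Pr(r_j>T)\le w/\rho^4.
\end{equation}

Represent the noise as $\ell_k=q(\sqrt{1-\gamma^2}\,g_k+\gamma g_k')$, where $q$ is bounded and nondecreasing, and $g,g'$ are independent standard Gaussian vectors. Let
\[
\bar\ell(g)=\E[\ell\mid g],\qquad\bar\theta(g)=\E[\theta\mid g].
\]
These functions are smooth, and $\bar\ell_k$ depends only on $g_k$. Two standard Gaussians with correlation $1-\gamma^2$ are separated by a given threshold with probability $O(\gamma)$. So the first two absolute moments of $\ell_k-\bar\ell_k$ are $O(\gamma)$. Gaussian integration by parts in $g'_k$, and the Efron--Stein inequality conditionally on $g$, give
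\begin{equation}\label{eq:smooth}
\Big|\frac{\partial\bar\ell_k}{\partial g_k}\Big|=O(1/\gamma),\qquad\E\|\nabla\bar\theta\|_{HS}^2=O(T^3w/\gamma^2),\qquad\E\|\theta-\bar\theta\|_2^2=O(\gamma T^3w).
\end{equation}

Let $S=\{j:1/T\le r_j\le T\}$, which is a function of $Y$, and let $F=\{j\in S:\bar\theta_j\ge\frac12\}$. Since $\theta=1$ on $S$, we have $\E|S|\le T^2w$ and $\E|S\setminus F|=O(w/T)$. Let $C_F$ be the subcode supported on $F$, and put $Z_F=\sum_{c\in C_F}e^{-\langle c,\ell\rangle}$.

The number $1/Z_F$ is the probability of $X$ under the posterior restricted to $X+C_F$, and this distribution is a function of $(Y,F,X_{F^c})$. By Gibbs' inequality,
\[
\E\ln Z_F\ge H(X\mid Y,F,X_{F^c})\ge H(X|Y)-H(F,X_{F^c}\mid Y).
\]
Given $Y$, the pair $(F,X_{F^c})$ is specified by two sets: $S\setminus F$, and the set of coordinates outside $F$ at which the bitwise decision is wrong. Both lie in $(S\setminus F)\cup\{j:r_j>T\}$, whose expected size is at most $2w/\rho^4$. Therefore
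\begin{equation}\label{eq:ZF}
\E\ln Z_F\ge \frac w{\rho^2}-2n\,h\Big(\frac{2w}{n\rho^4}\Big)\ge\frac w{\rho^2}-\frac{12w}{\rho^3}.
\end{equation}

\paragraph{Step 4: enlarging the set.}
For $\vartheta\in\mathbb R^n$, let $N_j(\vartheta)$ be the Euclidean distance from $\vartheta$ to the set of vectors which are at least $\frac12$ on the support of some codeword $c$ with $c_j=1$. Put
\[
\Gamma_j(\vartheta)=\big(1-N_j(\vartheta)/\Lambda\big)_+,\qquad\Phi=\{j:\Gamma_j(\bar\theta(g))>0\}.
\]
Each $\Gamma_j$ is $\Lambda^{-1}$-Lipschitz, and $\Gamma_j(\bar\theta)=1$ on the support of $C_F$. Moreover, $\Phi\subseteq\cl_b(\{j:\bar\theta_j\ge\frac14\})$ with $b=16\Lambda^2$. As $\ln b\le\ln^4\rho$, we may apply \eqref{eq:closure}, and we get
\begin{equation}\label{eq:Phi}
\E|\Phi|\le e^{(\ln\rho)^{4A}}\cdot4T^2w\le e^{\rho/4}w.
\end{equation}

We also need a smoothed free energy. The function $L(y)=\ln\sum_{c\in C}e^{-\langle c,y\rangle}$ is convex and decreasing, and $\E L(\ell)=H(X|Y)$. With $\varphi(x)=x\ln x+Mx$, define
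\[
\cL(y)=\max_\pi\Big\{H(\pi)-\langle x,y\rangle-\beta\sum_j\varphi(x_j)\Big\},
\]
where $\pi$ ranges over the distributions on $C$ and $x\in[0,1]^n$ is the mean of $\pi$. Without the last term the maximum would be $L(y)$. On $[0,1]$ we have $x-e^{-M}\le\varphi(x)\le Mx$. So the maximizer $x=x(y)$ satisfies
\begin{equation}\label{eq:cL}
0\le\cL(y)\le L(y)-\beta\|x\|_1+\beta ne^{-M}.
\end{equation}
The maximizing $\pi$ is unique, and is proportional to $\exp(-\langle c,y+\beta\varphi'(x)\rangle)$. Let $\Delta=\diag(x)$ and $\Sigma=\Delta^{-1/2}\,\mathrm{Cov}(\pi)\,\Delta^{-1/2}$. By the implicit function theorem, $\cL$ is smooth, $\nabla\cL=-x$, and
\begin{equation}\label{eq:hess}
0\preceq\nabla^2\cL=\Delta^{1/2}(I+\beta\Sigma)^{-1}\Sigma\,\Delta^{1/2}\preceq\Delta/\beta\preceq I/\beta.
\end{equation}

\paragraph{Step 5: decoupling the set from the noise.}
Let $\tilde g$ be an independent copy of $g$, put $g_s=sg+\sqrt{1-s^2}\,\tilde g$, and define
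\[
\Psi(s)=\E\,\cL\Big(\bar\ell(g_s)+M\big(\mathbf 1-\Gamma(\bar\theta(g))\big)\Big),\qquad0\le s\le1.
\]
We estimate $\Psi(1)$, $\Psi(0)$ and their difference.

For $s=1$, use the distribution $\pi(c)=e^{-\langle c,\ell\rangle}/Z_F$ on $C_F$ in the definition of $\cL$. Since $\Gamma=1$ on the support of $C_F$,
\[
\Psi(1)\ge\E\ln Z_F-\E\sum_{k\in S}|\ell_k-\bar\ell_k|-\beta M\,\E|S|.
\]
We have $1_{k\in S}\le\theta_k$, and changing $\ell_k$ changes $\theta_k$ by a bounded factor. So the middle term is $O(\gamma T^2w)$. By \eqref{eq:ZF},
\begin{equation}\label{eq:one}
\Psi(1)\ge w/(2\rho^2).
\end{equation}

For $s=0$, condition on $g$, which fixes $\Phi$. By \eqref{eq:cL}, monotonicity and Jensen's inequality, the conditional expectation is at most $\E L(\ell+M1_{\Phi^c})+ne^{-M}$, where $\ell$ now denotes fresh noise. Group the codewords by their restriction $a$ to $\Phi^c$. For each $a$ that occurs, the quantity
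\[
Z_\Phi^{-1}\sum_{c:\ c|_{\Phi^c}=a}\exp\Big(-\sum_{k\in\Phi}c_k\ell_k\Big)
\]
is the likelihood ratio of a coset of $C_\Phi$ against $C_\Phi$, so it has mean $1$. The coordinates outside $\Phi$ contribute a factor of at most $O(e^{-M})^{|a|}$. By Jensen's inequality again,
\[
\E L(\ell+M1_{\Phi^c})\le\E\ln Z_\Phi+O(ne^{-M}).
\]
For a fixed set $\Phi$ we have $\E\ln Z_\Phi=H(X\mid Y,X_{\Phi^c})\le|\Phi|\,h(\e)$. Together with \eqref{eq:Phi}, \eqref{eq:range} and $\e\le e^{-\rho}$, this gives
\begin{equation}\label{eq:zero}
\Psi(0)\le e^{-\rho/2}w.
\end{equation}

To bound $\Psi(1)-\Psi(0)$ we may assume that $\Gamma$ is smooth, since mollification preserves its range and its Lipschitz bounds. The Gaussian interpolation formula gives
\[
\Psi'(s)=-M\,\E\,\mathrm{tr}\big(\nabla\bar\ell(g_s)\cdot\nabla^2\cL\cdot\nabla\Gamma\cdot\nabla\bar\theta(g)\big).
\]
The rows of $\nabla\Gamma$ have norm at most $1/\Lambda$. So \eqref{eq:hess} implies
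\[
\|\nabla^2\cL\cdot\nabla\Gamma\|_{HS}^2\le\beta^{-2}\,\mathrm{tr}\big(\nabla\Gamma^{\mathsf T}\Delta\,\nabla\Gamma\big)\le\frac{\|x\|_1}{\beta^2\Lambda^2}.
\]
The argument of $\cL$ is at least $\bar\ell(g_s)$ in every coordinate, and $\E L(\bar\ell(g_s))\le H(X|Y)$. Hence \eqref{eq:cL} and \eqref{eq:H} give $\E\|x\|_1\le2\rho^2T^3w$. By Cauchy--Schwarz and \eqref{eq:smooth},
\[
|\Psi'(s)|\le O\Big(\frac M\gamma\cdot\frac{\sqrt{\rho^2T^3w}}{\beta\Lambda}\cdot\frac{\sqrt{T^3w}}\gamma\Big)=O\Big(\frac{\rho^2T^{14}w}\Lambda\Big)\le\frac wT.
\]
With \eqref{eq:one} and \eqref{eq:zero}, this yields $1/(2\rho^2)\le e^{-\rho/2}+1/T$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main}}

If $W$ has capacity zero, the hypothesis fails for any $\e_0<\frac12$. Otherwise $U=W_{\tau/2}$ has positive capacity and bounded log-likelihood ratios. Let $A$ be given by Proposition \ref{pro:closure}, and let $\e(v)$ be as in Proposition \ref{pro:square}.

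Erase the output of $U$ with probability $\tau$, and replace each erasure by the output of $W$ on a fair bit. The result is $W_{\tau'}$ for some $\tau'\le\tau$, and this channel can be degraded to $W_\tau$. Hence $\e(\tau)\le\e_0$.

Choose $\rho_1\ge\rho_0$ so large that $\sum_{i\ge0}(\ln(2^i\rho_1))^{-2}\le\tau$, and put $\e_0=e^{-\rho_1}$. Starting from $v^*=\tau$, apply Proposition \ref{pro:square} with $\rho=\rho_1,2\rho_1,4\rho_1,\dots$ for as long as $(\ln\rho)^{4A}\le\ln n$. We obtain $\e(0)\le e^{-\rho}$ for some $\rho>\exp((\ln n)^c)$, where $c=1/(4A)$. The block error on $U$ is at most $n\e(0)$, and $U$ is a degraded version of $W$. \qed

\subsection{Proof of Corollary \ref{cor:main}}

If $W=\BSC(p)$, then $W_\tau=\BSC(p+\tau(1-2p))$. So the first claim follows from Theorem \ref{thm:main} and the fact that the bit error is at most the block error.

For the second claim, choose $\tau>0$ with $Z(W_\tau)<1-R$. The bit error vanishes on every $\mathrm{BEC}(v)$ with $v<1-R$ \cite{KKMPSU}. By \cite[Corollary 1]{HKMU}, the average bit error of a linear code on a BMS channel with Bhattacharyya parameter $z<v$ is at most $1/(v-z)$ times its average bit error on $\mathrm{BEC}(v)$. So the bit error vanishes on $W_\tau$, and Theorem \ref{thm:main} applies.

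For the third claim we use the inequality of \cite{HSS}: for a binary linear code, $\log_2\sum_ia_i(2^v-1)^i$ is at most the conditional entropy, in bits, of a uniform codeword given its output on $\mathrm{BEC}(v)$. By the second claim this entropy tends to zero. Hence $\sum_{i\ge1}a_i(2^v-1)^i\to0$. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:interp}}

We work with spaces of functions on $Y$, and write $VE$ for the span of the pointwise products of $V$ and $E$.

We need a linear form of Pl\"unnecke's inequality (compare \cite{Lec}): for spaces $V\ne0$ and $B$, there is a nonzero subspace $V'\subseteq V$ with
\begin{equation}\label{eq:pl}
\dim V'B^N\le(\dim VB/\dim V)^N\dim V'.
\end{equation}
Petridis' proof \cite{Pet} applies. Choose $V'$ to minimize $\alpha=\dim V'B/\dim V'$. We show by induction on $\dim E$ that $\dim V'BE\le\alpha\dim V'E$. Adjoin a function $f$ to $E$, and let $V''=\{g\in V':gf\in V'E\}$. Then $\dim V'E$ grows by $\dim V'-\dim V''$, while $\dim V'BE$ grows by at most $\dim V'B-\dim V''B\le\alpha(\dim V'-\dim V'')$. Taking $E$ to be the successive powers of $B$ gives \eqref{eq:pl}.

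For a space $V$ containing the constants, and for $0<\kappa<|Y|$, let $\phi(V,\kappa)\ge1$ be the least dimension that $V$ can have after at most $\kappa$ points of $Y$ are deleted. Let $I_1,\dots,I_N$ cover a window, and put
\[
\kappa'=\frac\kappa{N+1},\qquad m=\max_a\phi(VV_{I_a},\kappa').
\]
We claim that
\begin{equation}\label{eq:grow}
\frac{\kappa'}m\le\Big(\frac\kappa{\phi(V,\kappa)}\Big)^{N/(N+1)}.
\end{equation}

Delete at most $N\kappa'$ points, so that each $VV_{I_a}$, and hence $V$, has dimension at most $m$. Next choose $V_0\subseteq V$ maximizing $\dim V_0-(m/\kappa')|\supp V_0|$. The maximum is nonnegative, so the support of $V_0$ has at most $\kappa'$ points. Delete these too. On the remaining points $\dim V\ge\phi(V,\kappa)$, and by maximality every subspace $V'\subseteq V$ has $|\supp V'|\ge(\kappa'/m)\dim V'$.

Let $B=\sum_aV_{I_a}$, so that $\dim VB\le Nm$. If the window starts at position $i$, then $B^N$ contains all polynomials of degree less than $b$ in the injective function $y^{2^i}$. So $B^N$ contains all functions, and $\dim V'B^N=|\supp V'|$. Now \eqref{eq:pl} gives $\kappa'/m\le(Nm/\phi(V,\kappa))^N$, which implies \eqref{eq:grow}.

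Start with $V$ the constants and $\kappa=|Y|/2$, and reveal the windows one at a time. Call a window successful if its chosen subset $I_a$ attains the maximum $m$. This has conditional probability at least $1/N$. After a success, replace $(V,\kappa)$ by $(VV_{I_a},\kappa')$. By \eqref{eq:grow}, after $\lceil(N+1)\ln\ln b\rceil$ successes we have $\kappa/\phi(V,\kappa)\le e$, and so
\[
\dim V\ge|Y|/(\ln b)^{A_1},\qquad A_1=A_1(N).
\]
Extending $\{y_0\}$ to an information set of $V$, we find a function in $V$ which is nonzero at $y_0$ and vanishes at $\dim V-1$ other points. If another point $y_1\neq y_0$ remains, we remove it with a factor $(y-y_1)^{2^i}$, taking $i$ from the next nonempty chosen subset.

We now repeat the procedure on the remaining points, with fresh windows. After $O((\ln b)^{A_1+1})$ rounds only $y_0$ remains. The product of all the functions found lies in $V_I$, because different factors use disjoint windows. The expected number of windows used is at most a power of $\ln b$ depending only on $N$, and Markov's inequality completes the proof. \qed

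\begin{thebibliography}{99}

\bibitem{AS} E. Abbe and C. Sandon, A proof that Reed--Muller codes achieve Shannon capacity on symmetric channels, FOCS 2023.

\bibitem{Cam} P. J. Cameron, Finite permutation groups and finite simple groups, Bull. London Math. Soc. 13 (1981).

\bibitem{HKMU} H. Hassani, S. Kudekar, M. Mondelli and R. Urbanke, A sharp Bhattacharyya entropy inequality for binary linear codes, arXiv:2612.21208.

\bibitem{HSS} J. H\k{a}z{\l}a, A. Samorodnitsky and O. Sberlo, On codes decoding a constant fraction of errors on the BSC, STOC 2021.

\bibitem{Hiss} G. Hiss, Hermitian function fields, classical unitals, and representations of 3-dimensional unitary groups, Indag. Math. 15 (2004).

\bibitem{IU} K. Ivanov and R. Urbanke, Capacity-achieving codes: a review on double transitivity, arXiv:2010.15453.

\bibitem{KLP} T. Kasami, S. Lin and W. W. Peterson, Some results on cyclic codes which are invariant under the affine group and their applications, Inform. and Control 11 (1967).

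\bibitem{KKMPSU} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu and R. Urbanke, Reed--Muller codes achieve capacity on erasure channels, IEEE Trans. Inform. Theory 63 (2017).

\bibitem{LM} P. Landrock and G. O. Michler, Principal 2-blocks of the simple groups of Ree type, Trans. Amer. Math. Soc. 260 (1980).

\bibitem{Lec} C. Lecouvey, Pl\"unnecke and Kneser type theorems for dimension estimates, Combinatorica 34 (2014).

\bibitem{Lie} M. W. Liebeck, The affine permutation groups of rank three, Proc. London Math. Soc. 54 (1987).

\bibitem{Mor} B. Mortimer, The modular permutation representations of the known doubly transitive groups, Proc. London Math. Soc. 41 (1980).

\bibitem{Pet} G. Petridis, New proofs of Pl\"unnecke-type estimates for product sets in groups, Combinatorica 32 (2012).

\bibitem{Pf} H. D. Pfister, Yet another proof that Reed--Muller codes achieve capacity, arXiv:2612.50946.

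\bibitem{PSZ} H. D. Pfister, O. Sprumont and G. Z\'emor, From bit to block: decoding on erasure channels, arXiv:2501.05748.

\bibitem{RP} G. Reeves and H. D. Pfister, Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity, IEEE Trans. Inform. Theory 70 (2024).

\bibitem{SS} A. Samorodnitsky and O. Sberlo, On codes decoding a constant fraction of errors on the BSC, arXiv:2008.07236, version of August 2020.

\end{thebibliography}

\end{document}
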